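\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Dreg}{D^{\mathrm{reg}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{An elementary proof of the finite-attainment dichotomy for
regularized quantum channel relative entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled inputs can raise the relative entropy per use between two quantum
channels, so its asymptotic value is given by a regularization.
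For finite-dimensional channels with finite relative entropy, Xu and Fang proved
a dichotomy: if one use does not attain the regularized value, then no finite
number of uses does. Their argument rests on the chain rule of Fang, Fawzi,
Renner and Sutter, which was derived by smooth entropy calculus.
We prove the dichotomy, chain rule included, in about a page. The only tools are
the law of large numbers, operator monotonicity of the logarithm, and
subadditivity and continuity of entropy. The key step bounds the output
divergence of a suitable many-copy input through its one-site marginal, so the
outputs need no asymptotic analysis.
We also shorten the proof of Xu and Fang's finite-block bound: for a fixed pair
whose second channel has a positive-definite Choi matrix,
$\widetilde O(\varepsilon^{-3/2})$ uses come within $\varepsilon$ of the
regularized value.
\end{abstract}

\tableofcontents

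\section{Introduction}

The relative entropy of two quantum states is the optimal error exponent for
telling them apart in asymmetric hypothesis testing~\cite{HP91,ON00}.
Its counterpart for channels $\N,\M:A\to B$ between finite-dimensional systems
uses the most favorable common input:
\begin{align}\label{eq:def}
D(\N\|\M):=\sup_{R,\,\psi_{RA}}
D\bigl((\id_R\otimes\N)(\psi)\,\big\|\,(\id_R\otimes\M)(\psi)\bigr).
\end{align}
Here $R$ is any finite-dimensional system and $\psi$ is any state, pure or mixed.
This quantity is not additive~\cite{FFRS}. The exponent for asymmetric channel
discrimination is its regularization~\cite{WW19,FFRS},
\begin{align}\label{eq:reg}
\Dreg(\N\|\M):=\sup_{m\ge1}\frac1m D(\N^{\otimes m}\|\M^{\otimes m}).
\end{align}

Xu and Fang~\cite{XF26} studied how this supremum is approached.
Their leading theorem says that, when $D(\N\|\M)<\infty$, the supremum is
attained at $m=1$ or not at all. When $\M$ has a positive-definite Choi matrix,
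they also bound the blocklength needed for a given accuracy.
Each proof starts from a substantial earlier theorem, which suggests two questions.
\begin{enumerate}[label=\textbf{(Q\arabic*)},leftmargin=*]
\item \textbf{Finite attainment.} Does the dichotomy follow from elementary
properties of entropy?
\item \textbf{Finite-block approximation.} Does the blocklength bound have a
short direct proof?
\end{enumerate}

The difficulty of the dichotomy lies in the chain rule
\begin{align}\label{eq:chain}
D\bigl((\id_R\otimes\N)(\rho)\,\big\|\,(\id_R\otimes\M)(\sigma)\bigr)
\le D(\rho\|\sigma)+\Dreg(\N\|\M),
\end{align}
which Xu and Fang quote from Fang, Fawzi, Renner and Sutter~\cite{FFRS}.
That paper proves a one-shot inequality for the smooth max-relative entropy and
applies it to $n$ blocks of $n$ copies each. It then uses the asymptotic
equipartition property three times: for the inputs, for the outputs with an error
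term uniform in the input, and in the converse direction.
Later finite-length and infinite-dimensional versions also work with smooth
entropies~\cite{BDSW,BKSD}.
For sandwiched R\'enyi divergences of order above one, the chain rule is due to
Fawzi and Fawzi~\cite{FF21}. Berta and Tomamichel~\cite{BT22} gave it a short
proof by pinching, and pointed out that their argument does not
yield~\eqref{eq:chain}. One can now pass to order one by continuity of the
regularized R\'enyi divergence~\cite{GJL26,SS26,WY26}, but this continuity is
itself a substantial theorem.

For the blocklength bound, Xu and Fang start from a variational formula for
$\Dreg$ due to Schmitt and Sutter~\cite[Lemma~3.2]{SS26}, whose proof again uses
\eqref{eq:chain}. They smooth the variational test, bound a double commutator by
complex interpolation, and localize a product input in a spectral window.

We answer both questions.
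\begin{itemize}
\item \textbf{Finite-attainment dichotomy.}
We prove \cite[Theorem~3.1]{XF26} under its original hypothesis
$D(\N\|\M)<\infty$ (Theorem~\ref{thm:dichotomy}), obtaining \eqref{eq:chain} on
the way. As in~\cite{FFRS,BDSW}, we feed both channels a state that is close to
$\rho^{\otimes k}$ and dominated by a multiple of $\sigma^{\otimes k}$.
We build it from the two typical projections of Bjelakovi\'c and
Siegmund-Schultze~\cite{BS03}.
Our contribution is the next step. Domination replaces the second output by a
product state, and against a product state subadditivity of entropy reduces the
divergence to one site. This reduction is a familiar device in converse proofs,
but we have not seen it used for \eqref{eq:chain}. It removes the smooth entropy
calculus, the second level of blocking, and all equipartition estimates for the
outputs. The last step, from the chain rule to the dichotomy, is Xu and Fang's
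observation.

\item \textbf{Finite-block approximation.}
When $\M$ has a positive-definite Choi matrix, we prove
\cite[Theorem~7.3]{XF26} with the constant $53$ in place of $24\sqrt3\,\pi$
(Theorem~\ref{thm:block}). This part streamlines the existing method.
The operator inequality and its iteration come from~\cite{SS26}. The smoothing,
the window, and the use of analyticity come from~\cite{XF26}.
We prove the operator inequality directly with a finite-block constant, so
neither the chain rule nor the variational formula for $\Dreg$ is quoted.
No localized input has to be selected, and the three-lines theorem is not needed.
\end{itemize}
The two-copy criteria, the genericity theorems and the semidefinite hierarchy
of~\cite{XF26} are separate results, and we do not reprove them.

\paragraph{Organization.}
After the preliminaries in Section~\ref{sec:prelim}, the dichotomy is proved in
Section~\ref{sec:dichotomy} and the blocklength bound in Section~\ref{sec:block}.
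These two sections are independent.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
All systems are finite-dimensional, $d_B$ is the dimension of $B$, and logarithms
are natural. For states, $D(\alpha\|\beta)=\Tr\alpha(\ln\alpha-\ln\beta)$ if
$\supp\alpha\subseteq\supp\beta$, and $D(\alpha\|\beta)=+\infty$ otherwise.
We omit identity maps and identity operators on spectator systems.
We write $J_{\N}$ for the unnormalized Choi matrix of $\N$ and $\N^*$ for its
adjoint, which is completely positive and unital.
The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$
and $\|\cdot\|$.

\paragraph{Three elementary facts.}
Let $\alpha,\beta,\gamma$ be states.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} If $\beta\le c\gamma$, then
$D(\alpha\|\gamma)\le D(\alpha\|\beta)+\ln c$.
Indeed, operator monotonicity of the logarithm~\cite[Chapter~V]{Bha97} gives
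$\ln(\beta+c\delta I)\le\ln c+\ln(\gamma+\delta I)$.
Take the expectation in $\alpha$ and let $\delta\downarrow0$.

\item\label{F2} If $\alpha$ is a state on $k$ sites with marginals
$\alpha_1,\dots,\alpha_k$, then
$\sum_jD(\alpha_j\|\gamma)\le D(\alpha\|\gamma^{\otimes k})$.
When the right side is finite, the terms containing $\ln\gamma$ cancel, and what
remains is subadditivity of the von Neumann entropy.

\item\label{F3} The map $\alpha\mapsto D(\alpha\|\gamma)$ is lower semicontinuous.
Indeed, it is continuous on the closed set of states supported in $\supp\gamma$
and infinite elsewhere.
\end{enumerate}

\paragraph{Regularization.}
Fix channels $\N,\M:A\to B$ with $D(\N\|\M)<\infty$, and abbreviate
\begin{align}
D_m:=D(\N^{\otimes m}\|\M^{\otimes m}),\qquad \Dreg:=\Dreg(\N\|\M).
\end{align}
The maximally entangled input shows that $\supp J_{\N}\subseteq\supp J_{\M}$,
so $J_{\N}\le cJ_{\M}$ for some $c$. Hence
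$\N^{\otimes m}(\psi)\le c^m\M^{\otimes m}(\psi)$ for every input, and \ref{F1}
with $\alpha=\beta$ gives $D_m\le m\ln c$. Using product inputs for the first
inequality, we have
\begin{align}\label{eq:basic}
mD_1\le D_m\le m\Dreg<\infty.
\end{align}

\section{Finite-attainment dichotomy}\label{sec:dichotomy}

This section proves the main theorem from \ref{F1}--\ref{F3} and the weak law of
large numbers.

\begin{theorem}[Finite-attainment dichotomy {\cite[Theorem~3.1]{XF26}}]
\label{thm:dichotomy}
Every pair of finite-dimensional channels $\N,\M:A\to B$ with $D(\N\|\M)<\infty$
satisfies exactly one of the following.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{One-copy attainment:} $\Dreg=D_1$. In this case $D_m=mD_1$ for all $m$.
\item \emph{No finite attainment:} $\Dreg>D_m/m$ for all $m\ge1$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:dominated} merges two states $\rho,\sigma$ into one many-copy input.
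Proposition~\ref{prop:chain} evaluates the channels on that input and obtains the
chain rule. Section~\ref{sec:proof} then shows that the deficit $m\Dreg-D_m$ never
decreases.

\subsection{Dominated inputs and the chain rule}

The following lemma is a weak form of the direct half of the asymptotic
equipartition property~\cite{TCR09}. We prove it with the projections
of~\cite{BS03}; see also~\cite{Wat}, where this route is credited to Kashyap,
Nayak and Saks.

\begin{lemma}[Dominated inputs]\label{lem:dominated}
Let $\rho,\sigma$ be states on a finite-dimensional space $\mathcal H$ with
$D(\rho\|\sigma)<r<\infty$. For all large $k$ there is a permutation-invariant
state $\xi_k$ on $\mathcal H^{\otimes k}$ with
\begin{align}
\xi_k\le e^{kr}\sigma^{\otimes k},
\end{align}
whose one-site marginal $\bar\xi_k$ tends to $\rho$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Choose $a>\Tr\rho\ln\rho$ and $b<\Tr\rho\ln\sigma$ with $a-b<r$.
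Let $P_k$ be the spectral projection of $\rho^{\otimes k}$ for $[0,e^{ka}]$, and
$Q_k$ that of $\sigma^{\otimes k}$ for $[e^{kb},\infty)$. Then
\begin{align}\label{eq:X}
X_k:=Q_kP_k\,\rho^{\otimes k}P_kQ_k\le e^{ka}Q_k\le e^{k(a-b)}\sigma^{\otimes k},
\end{align}
and $X_k$ is permutation invariant.

Measure each factor of $\rho^{\otimes k}$ in an eigenbasis of $\sigma$ and record
the logarithm of the eigenvalue. Zero eigenvalues have probability zero, and the
records are independent and identically distributed with mean $\Tr\rho\ln\sigma$.
The law of large numbers gives $\Tr\rho^{\otimes k}Q_k\to1$. An eigenbasis of
$\rho$ likewise gives $\Tr\rho^{\otimes k}P_k\to1$.
With $W=(\rho^{\otimes k})^{1/2}$, the Cauchy--Schwarz and triangle inequalities
yield
\begin{align}
\|\rho^{\otimes k}-X_k\|_1\le2\|W-Q_kP_kW\|_2
\le2\|(I-Q_k)W\|_2+2\|(I-P_k)W\|_2\longrightarrow0.
\end{align}
Thus $\Tr X_k\to1$, and the marginal of $\xi_k:=X_k/\Tr X_k$ tends to $\rho$.
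Since $a-b<r$, the bound \eqref{eq:X} gives $\xi_k\le e^{kr}\sigma^{\otimes k}$
for large $k$.
\end{proof}

\begin{proposition}[Chain rule~\cite{FFRS}]\label{prop:chain}
For $\N,\M$ as in Theorem~\ref{thm:dichotomy}, every finite-dimensional $R$ and
all states $\rho,\sigma$ on $RA$,
\begin{align}
D\bigl(\N(\rho)\|\M(\sigma)\bigr)\le D(\rho\|\sigma)+\Dreg.
\end{align}
\end{proposition}

\begin{proof}
We may assume $D(\rho\|\sigma)<\infty$. Let $r>D(\rho\|\sigma)$ and take $\xi_k$
from Lemma~\ref{lem:dominated}. By complete positivity,
$\M^{\otimes k}(\xi_k)\le e^{kr}\M(\sigma)^{\otimes k}$.
Every one-site marginal of $\N^{\otimes k}(\xi_k)$ equals $\N(\bar\xi_k)$.
Therefore
\begin{align}
k\,D\bigl(\N(\bar\xi_k)\,\|\,\M(\sigma)\bigr)
&\le D\bigl(\N^{\otimes k}(\xi_k)\,\|\,\M(\sigma)^{\otimes k}\bigr)\notag\\
&\le D\bigl(\N^{\otimes k}(\xi_k)\,\|\,\M^{\otimes k}(\xi_k)\bigr)+kr\notag\\
&\le k\Dreg+kr.\label{eq:key}
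\end{align}
The first step is \ref{F2} and the second is \ref{F1}. The third holds because
$\xi_k$ is an admissible input for $D_k$, with reference $R^{\otimes k}$.
Divide by $k$, let $k\to\infty$ using \ref{F3}, and let
$r\downarrow D(\rho\|\sigma)$.
\end{proof}

\subsection{Proof of the dichotomy}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Given an input $\psi$ on $RA^{\otimes(m+1)}$, let $\rho$ and $\sigma$ result from
applying $\N^{\otimes m}$ and $\M^{\otimes m}$ to its first $m$ copies of $A$.
Counting the last copy as part of the reference gives $D(\rho\|\sigma)\le D_m$.
Apply Proposition~\ref{prop:chain} to the last copy, with reference
$RB^{\otimes m}$, and take the supremum over $\psi$. This gives
$D_{m+1}\le D_m+\Dreg$. So the deficits $\delta_m:=m\Dreg-D_m$, which are finite
by \eqref{eq:basic}, satisfy
\begin{align}\label{eq:deficit}
0\le\delta_1\le\delta_2\le\cdots.
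\end{align}
If $\delta_1=0$, then (i) holds by \eqref{eq:basic}. If $\delta_1>0$, then (ii)
holds by \eqref{eq:deficit}. The alternatives exclude each other at $m=1$.
\end{proof}

\begin{remark}[Quantitative form]\label{rem:lower}
Inequality \eqref{eq:deficit} includes the estimate
$\Dreg-D_m/m\ge(\Dreg-D_1)/m$ of~\cite[Section~3]{XF26}.
In case (ii), accuracy $\varepsilon$ therefore requires
$m\ge(\Dreg-D_1)/\varepsilon$.
\end{remark}

\section{Finite-block approximation}\label{sec:block}

We turn to an upper bound on the required blocklength.

\begin{theorem}[Finite-block approximation, cf.\ {\cite[Theorem~7.3]{XF26}}]
\label{thm:block}
Suppose that $\N,\M:A\to B$ are finite-dimensional channels with $d_B\ge2$ and
$J_{\M}\ge\kappa I/d_B$, where $0<\kappa\le1$. Given $0<\varepsilon\le1$, put
\begin{align}
w:=2+\ln\Bigl(1+\frac{2d_B^2}{\kappa\varepsilon}\Bigr).
\end{align}
Then $0\le\Dreg-D_m/m<\varepsilon$ for every integer
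$m\ge53\,(w/\varepsilon)^{3/2}$.
\end{theorem}

Besides standard matrix analysis, we use one classical result. The measured
relative entropy has the variational form~\cite{BFT17}
\begin{align}\label{eq:measured}
D_{\mathbb M}(\alpha\|\beta)=\sup_{T>0}\bigl\{\Tr\alpha\ln T+1-\Tr\beta T\bigr\}.
\end{align}
For states with $\supp\alpha\subseteq\supp\beta$, data processing and the theorem
of Hiai and Petz~\cite{HP91} give
\begin{align}\label{eq:HP}
D_{\mathbb M}(\alpha\|\beta)\le D(\alpha\|\beta)
=\lim_{k\to\infty}\frac1kD_{\mathbb M}(\alpha^{\otimes k}\|\beta^{\otimes k}).
\end{align}

For a finite-dimensional reference $R$ and an operator $U>0$ on $RB$, define
\begin{align}\label{eq:H}
P:=\M^*(U)>0,\qquad H:=\N^*(\ln U)-\ln P,\qquad H(t):=P^{it}HP^{-it}.
\end{align}
Lemma~\ref{lem:average} bounds an average of $H(t)$ in terms of $D_m$, and
Lemma~\ref{lem:curvature} controls its distance from $H$. The resulting operator
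inequality is iterated over channel uses in Section~\ref{sec:blockproof}.

\subsection{Averaging and curvature}

\begin{lemma}[Averaged bound]\label{lem:average}
For each $L>0$ there is an even probability density $\mu$ on $\mathbb R$, with
second moment $\pi^2/L^2$, such that for all $U>0$ and $m\ge1$,
\begin{align}
\bar H:=\int\mu(t)H(t)\,dt\le\frac{D_m+L/2}{m}.
\end{align}
\end{lemma}

\begin{proof}
On $(RA)^{\otimes m}$, let $H_m$ and $Y_m$ be the sums over the $m$ sites of $H$
and of $\ln P$. Insert the test $e^{-x}U^{\otimes m}$ into \eqref{eq:measured}.
By \eqref{eq:HP}, every input $\xi$ satisfies
$\Tr\xi\,(H_m+Y_m-x+1-e^{Y_m-x})\le D_m$. In other words,
\begin{align}\label{eq:allx}
H_m\le D_m+\phi(Y_m-x)\quad\text{for all }x\in\mathbb R,
\qquad \phi(y):=e^y-1-y.
\end{align}

Let $f(y)=\sqrt{2/L}\,\sin(\pi y/L)$ on $[-L,0]$ and $f=0$ elsewhere.
Set $\mu=|\widehat f|^2$, using the unitary Fourier transform. This function is
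even because $f$ is real. By Plancherel's theorem it has mass $\int f^2=1$ and
second moment $\int(f')^2=\pi^2/L^2$, and
\begin{align}\label{eq:auto}
\int f(y-x)f(y'-x)\,dx=\int\mu(t)\,e^{it(y-y')}\,dt.
\end{align}
Multiply \eqref{eq:allx} on the left and right by $f(Y_m-x)$ and integrate
over $x$. The right side becomes $D_m+\int f^2\phi$. This is at most $D_m+L/2$,
since $\phi(y)\le-y$ for $y\le0$ and $f^2$ is symmetric about $-L/2$.
By \eqref{eq:auto}, applied in an eigenbasis of $Y_m$, the left side becomes
$\int\mu(t)\,e^{itY_m}H_me^{-itY_m}\,dt$. This is the sum of $\bar H$ over the
$m$ sites, and its largest eigenvalue is $m\lambda_{\max}(\bar H)$.
\end{proof}

\begin{lemma}[Curvature]\label{lem:curvature}
If $w\ge4$ and $S\le U\le e^wS$ for some $S>0$ acting on $R$ alone, then
$\|H''(t)\|\le2e^3w^3$ for all $t\in\mathbb R$.
\end{lemma}

\begin{proof}
Applying $\M^*$ gives $S\le P\le e^wS$. Let $V:A\to BE$ be a Stinespring isometry
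of $\N$. Since $V$ does not act on $R$,
\begin{align}
F(z):=U^zVP^{-z}=(U^zS^{-z})\,V\,(S^zP^{-z}),\qquad z\in\mathbb C.
\end{align}
If $0<X\le cY$ and $0\le p\le\frac12$, then $X^{2p}\le c^{2p}Y^{2p}$ by operator
monotonicity~\cite[Chapter~V]{Bha97}, so
$\|X^pY^{-p}\|=\|Y^{-p}X^p\|\le c^p$. Imaginary powers are unitary. Hence, for
$|\operatorname{Re}z|\le\frac12$, one of the two bracketed factors is a
contraction and the other has norm at most $e^{w|\operatorname{Re}z|}$.
It follows that the entire function
\begin{align}
G(z,s):=P^z\,\N^*(U^s)\,P^{-z-s}=F(-\bar z)^\dagger F(z+s)
\end{align}
has norm at most $e^3$ on the polydisc $|z|,|s|\le1/w$.
Now $H(t)=\partial_sG(it,0)$, so Cauchy's estimate gives
$\|H''(0)\|=\|\partial_z^2\partial_sG(0,0)\|\le2e^3w^3$.
Finally, $H''(t)=P^{it}H''(0)P^{-it}$.
\end{proof}

\subsection{Proof of the finite-block bound}\label{sec:blockproof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
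\emph{One channel use.}
We claim that every $R$ and every $T>0$ on $RB$ satisfy
\begin{align}\label{eq:operator}
\N^*(\ln T)\le\ln\M^*(T)+C,\qquad
C:=\frac{D_m}{m}+\frac{7w}{m^{2/3}}+\ln\Bigl(1+\frac\varepsilon2\Bigr).
\end{align}
Put $S:=\frac{\kappa\varepsilon}{2d_B}\Tr_BT$ and use \eqref{eq:H} with $U:=T+S$.
The average of the conjugates of $T$ by the $d_B^2$ Weyl unitaries on $B$ is
$\Tr_BT/d_B$. Hence $T\le d_B\Tr_BT$, and so $S\le U\le e^wS$.
Also $w\ge2+\ln9>4$.
By Lemma~\ref{lem:curvature}, $\|H(t)-H-tH'(0)\|\le e^3w^3t^2$.
Integrate against the even density of Lemma~\ref{lem:average}, with
$L=9wm^{1/3}$. Since $\frac92+\frac{e^3\pi^2}{81}<7$, we obtain
\begin{align}\label{eq:Hbound}
H\le\frac{D_m}{m}+\frac{L}{2m}+\frac{e^3\pi^2w^3}{L^2}
\le\frac{D_m}{m}+\frac{7w}{m^{2/3}}.
\end{align}

The hypothesis on $J_{\M}$ says that $X\mapsto\M(X)-\kappa\Tr(X)I/d_B$ is
completely positive. Therefore $\M^*(T)\ge\kappa\Tr_BT/d_B=2S/\varepsilon$, and
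\begin{align}
P=\M^*(T)+S\le(1+\varepsilon/2)\,\M^*(T).
\end{align}
As $T\le U$, operator monotonicity of the logarithm gives
$\N^*(\ln T)-\ln\M^*(T)\le H+\ln(1+\varepsilon/2)$.
With \eqref{eq:Hbound}, this proves \eqref{eq:operator}.

\emph{Iteration.}
Let $T>0$ act on $RB^{\otimes n}$. Apply \eqref{eq:operator} to one site at a
time, with all other systems in the reference. Since $\N^*$ is completely
positive and unital,
\begin{align}
(\N^*)^{\otimes n}(\ln T)\le\ln\bigl[(\M^*)^{\otimes n}(T)\bigr]+nC
\le(\M^*)^{\otimes n}(T)-1+nC.
\end{align}
By \eqref{eq:measured},
$D_{\mathbb M}(\N^{\otimes n}(\psi)\|\M^{\otimes n}(\psi))\le nC$ for every $n$
and every input $\psi$. Apply this to $\psi^{\otimes k}$ and $nk$ channel uses.
Then \eqref{eq:HP} gives $D_n\le nC$, and hence $\Dreg\le C$.

Since $53>14^{3/2}$, the assumption on $m$ gives $7wm^{-2/3}\le\varepsilon/2$.
Also $\ln(1+\varepsilon/2)<\varepsilon/2$, so $\Dreg<D_m/m+\varepsilon$.
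The lower bound is part of \eqref{eq:basic}.
\end{proof}

\section{Conclusion}

For finite-dimensional channels with finite relative entropy, the
finite-attainment dichotomy reduces to the three inequalities in \eqref{eq:key},
applied to an input built from two typical projections. The argument uses neither
the data-processing inequality nor any result on hypothesis testing.
When $J_{\M}>0$, the finite-block bound follows from the single operator
inequality \eqref{eq:operator}.

Our arguments leave the optimal convergence rate open. For a fixed nonadditive
pair with $J_{\M}>0$, they give the same range as~\cite{XF26}, between
$\Omega(\varepsilon^{-1})$ and $\widetilde O(\varepsilon^{-3/2})$ channel uses.
The rate in Lemma~\ref{lem:dominated} depends on $\rho$ and $\sigma$. It would be
interesting to know whether \eqref{eq:key} can be made uniform in the reference
system, which could give a blocklength bound without assuming $J_{\M}>0$.

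\end{document}
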